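# How Much Data Does Stochastic Majorization–Minimization Need? Minimax Rates for Bounded Majorizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic majorization–minimization (MM) algorithms optimize an intractable expectation through a sequence of sampled surrogates. The `SAM2` algorithm of Fort, Forbes and Nguyen spends a new batch on each surrogate. We determine, up to logarithmic factors, how many observations are needed to find a point that minimizes its own population majorizer with expected error at most $\epsilon$. We assume that the initial value of the objective is within $\Delta\ge1$ of its infimum, that the part of each majorizer coupling parameter and data is bounded by one, and that this part has fat-shattering dimension at most $k\gamma^{-p}$ at scale $\gamma$. No convexity, smoothness or relation between different majorizers is required. Among algorithms that access the data through a bounded, but arbitrarily large, number of evaluations of sample majorizers, the minimax sample size is $k\Delta\,\epsilon^{-\max(2,p+1)}$. Among those that use each observation in only one majorizer, it is $k\Delta\,\epsilon^{-\max(3,p+1)}$, and `SAM2` attains it. In the worst case, discarding data is therefore harmless exactly when $p\ge2$, and costs a factor $1/\epsilon$ when $p\le1$. The optimal rate is attained by a new algorithm that maintains a hierarchy of reweighted batches. The results concern sample size, not running time.

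## 1 Introduction

Many estimation and learning procedures aim at minimizing a function

$$\mathsf F(\theta)=\mathbb E[\mathsf f(\theta,X)],\qquad\theta\in\mathbb T,$$

where the law $P$ of $X$ is known only through independent and identically distributed (i.i.d.) observations. When $\mathsf F$ is neither convex nor smooth, one usually settles for a fixed point of a descent method. This paper is about the amount of data needed to find such a point.

**MM algorithms.** An MM iteration replaces $\mathsf F$ by an upper bound $\mathsf G(\cdot;\upsilon)$ that is exact at the current point $\upsilon$, and minimizes this bound (Lange, 2016). The distance of $\upsilon$ from being a fixed point is measured by the *gap*

$$\Gamma(\upsilon):=\mathsf F(\upsilon)-\inf\mathsf G(\cdot;\upsilon).$$

If $\mathsf F$ can decrease by at most $\Delta$, exact MM meets a gap of at most $\epsilon$ within $\lceil\Delta/\epsilon\rceil$ iterations.

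**Stochastic algorithms.** One way to implement MM is to run it on a fixed sample. The analysis then requires uniform convergence over all the majorizers that might be visited (see, e.g., Balakrishnan et al., 2017). Another way is to use each observation in a single majorizer, as do Cappé & Moulines (2009), Mairal (2013), Razaviyayn et al. (2016) and, for local search, Greiner (1996).

The `SAM2` algorithm of Fort et al. (2024) is a very general method of the second kind. It minimizes a sample average of the current majorizer over a fresh batch, and its authors prove almost-sure convergence without convexity or smoothness. If each majorizer has complexity $k$, this strategy spends about $k/\epsilon^2$ observations per iteration and $k\Delta/\epsilon^3$ in all. It is natural to ask whether the statistical price has to be paid again at every iteration.

**Reuse of data.** The same question arises in adaptive data analysis (Dwork et al., 2015). To estimate $T$ adaptively chosen scalar expectations, $\tilde O(\sqrt T/\epsilon^2)$ observations suffice (Bassily et al., 2016), and order $\sqrt T/\epsilon$ are necessary (Steinke & Ullman, 2015). The gap between these bounds is studied by Lyu & Talwar (2024) and Gribelyuk et al. (2026). Hardt (2017) tracks the best of a finite adaptive list of models with $\tilde O(\epsilon^{-5/2})$ observations. For the sample complexity of boosting, see Ghai & Singh (2024) and da Cunha et al. (2026).

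An MM step differs from a scalar query, since it selects a point from a possibly infinite class. The usual tool for reuse, differential privacy, is unavailable even for the class of thresholds on the line (Bun et al., 2015; Alon et al., 2019b).

**Current work and contributions.** We consider majorizers whose data-dependent part is bounded and has fat-shattering dimension at most $D(\gamma)$ at scale $\gamma$. This condition bears on one majorizer at a time. We introduce *Calibrated Sample Average Majorization–Minimization* (`CSAM2`), which reuses polylogarithmically many batches of size $n$. Up to logarithms and a discretization term, its expected average gap over $T$ iterations is at most of order

$$\frac\Delta T+\frac{\mathcal E_2}{\sqrt n}+\frac{T\,\mathcal E_1}{n},$$

where $\mathcal E_1,\mathcal E_2$ are entropy sums of a single majorizer. The number of iterations multiplies only the $1/n$ term.

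We then prove a matching lower bound. It applies to every algorithm that evaluates sample majorizers a bounded number of times, however it reuses data or backtracks. We also determine the optimal rate when reuse is forbidden. For $D(\gamma)=k\gamma^{-p}$ and $\Delta\ge1$, the minimax sample sizes are as follows, up to logarithms.

| | $0\le p\le1$ | $1<p<2$ | $p\ge2$ |
|---|---|---|---|
| Reuse allowed (attained by `CSAM2`) | $k\Delta\epsilon^{-2}$ | $k\Delta\epsilon^{-1-p}$ | $k\Delta\epsilon^{-1-p}$ |
| Single use (attained by `SAM2`) | $k\Delta\epsilon^{-3}$ | $k\Delta\epsilon^{-3}$ | $k\Delta\epsilon^{-1-p}$ |

Several ingredients are borrowed. The weight update is a projected online gradient step (Zinkevich, 2003), of the kind used to imitate a better optimizer by Shivaswamy & Joachims (2012) and Bärmann et al. (2017). Correcting a weighted data set from feedback appears in Hardt & Rothblum (2010), and feedback at random times in Cesa-Bianchi et al. (2005). Nets built from a small auxiliary sample are used by Alon et al. (2019a). Separate samples for the scales of a chain (Dudley, 1967) are the principle of multilevel Monte Carlo (Heinrich, 2001).

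The main lower bound masks identified observations, as do Hardt & Ullman (2014). It identifies them through thresholds, following Bun et al. (2015) and the Ramsey argument of Alon et al. (2019b). Distributions like the one in Lemma 9 appear in Gravin et al. (2023). To our knowledge, the hierarchy of batches, its analysis and the resulting minimax rates are new.

Section 2 presents the setting and the algorithm. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs.

**Notations.** We write $Ph:=\mathbb E[h(X)]$ and $[M]:=\{1,\dots,M\}$. The letters $c,C$ denote positive universal constants. The symbols $\tilde O,\tilde\Theta$ hide powers of the logarithm of their argument. Suprema and selections are assumed measurable, which can always be arranged when $\mathbb T$ is countable.

## 2 The CSAM2 algorithm

Let $\mathbb T$ be a set, $\mathsf F:\mathbb T\to\mathbb R$ and $\theta^0\in\mathbb T$. Fix $\Delta\ge1$ and a nonincreasing function $D:(0,1]\to[2,\infty)$.

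**A1.** (a) For each *anchor* $\upsilon\in\mathbb T$, there are a set $\mathbb T_\upsilon\subset\mathbb T$ containing $\upsilon$ and a function $\mathsf G(\cdot;\upsilon)\ge\mathsf F$ on $\mathbb T_\upsilon$, with $\mathsf G(\upsilon;\upsilon)=\mathsf F(\upsilon)$.

(b) $\mathsf F(\theta^0)-\inf_{\mathbb T}\mathsf F\le\Delta$.

The gap is $\Gamma(\upsilon):=\mathsf F(\upsilon)-\inf_{\mathbb T_\upsilon}\mathsf G(\cdot;\upsilon)\ge0$. Global majorizers correspond to $\mathbb T_\upsilon=\mathbb T$. Fort et al. (2024) allow a more general index set, which reduces to A1-a once a tangent majorizer is selected at each point.

**A2.** $\mathsf G(\theta;\upsilon)=\mathbb E[\mathsf g(\theta,X;\upsilon)]$, where

$$\mathsf g(\theta,x;\upsilon)=\mathsf c(x;\upsilon)+\psi(\theta;\upsilon)+\ell(\theta,x;\upsilon),$$

$\mathsf c(\cdot;\upsilon)$ is $P$-integrable and $|\ell|\le1$.

The term $\mathsf c$ plays no role in the minimization. The term $\psi$ may be unbounded, and accommodates penalties and Bregman divergences.

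A class of functions *$\gamma$-shatters* $x_1,\dots,x_r$ if there are reals $b_i$ such that, for every $\sigma\in\{\pm1\}^r$, some $h$ in the class satisfies $\sigma_i(h(x_i)-b_i)\ge\gamma$ for all $i$. The largest such $r$ is the fat-shattering dimension at scale $\gamma$.

**A3.** For all $\upsilon\in\mathbb T$ and $\gamma\in(0,1]$, the class $\mathcal F_\upsilon:=\{\ell(\theta,\cdot;\upsilon):\theta\in\mathbb T_\upsilon\}$ has fat-shattering dimension at most $D(\gamma)$ at scale $\gamma$.

We use the following consequence of the covering theorem of Alon et al. (1997); see also Anthony & Bartlett (1999, Theorem 12.8). There is a universal $C_0\ge1$ such that, for any $\delta\in(0,1]$ and any $r$ points, $\mathcal F_\upsilon$ contains a $\delta$-net, for the maximum distance over these points, of cardinality at most

$$\exp\big(C_0\,D(\delta/8)\log^2(2r/\delta)\big).\tag{1}$$

Under A1 to A3, reusing one sample without precaution gives no guarantee.

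**Example 1.** Fix a sample size $N$ and let $P$ be uniform on $\{(N+1)^{-i}:i\in[4N]\}$. The sample mean $\bar X$ determines the set of observed values, through the expansion of $N\bar X$ in base $N+1$. Let $\mathcal S(z)$ be the set encoded by $z$, or the empty set if $z$ is not a possible sample mean. On $\mathbb T=\{o\}\cup([0,1]\times\{1,2\})$, define

$$\mathsf f(o,x)=1,\qquad\mathsf f((z,1),x)=(z-x)^2,\qquad\mathsf f((z,2),x)=(z-x)^2+1_{x\in\mathcal S(z)}-\tfrac12.$$

Take $\mathsf g=\mathsf f$ on the sets $\mathbb T_o=\{o\}\cup([0,1]\times\{1\})$, $\mathbb T_{(z,1)}=\{(z,1),(z,2)\}$ and $\mathbb T_{(z,2)}=\{(z,2)\}$. Then A1 to A3 hold with $\theta^0=o$, $\Delta=3/2$ and $D\equiv3$. MM on the fixed sample moves to $(\bar X,1)$ and stays there, although the gap at that point is at least $1/4$.

`CSAM2` limits what an iterate reveals about the stored data, and corrects the remaining bias by reweighting.

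### Decomposition of a majorizer into scales

Fix integers $S,m\ge1$. Put $\delta_s:=2^{1-s}$ and, for $s\in[S]$,

$$k_s:=C_0D(\delta_s/8)\log^2(4m/\delta_s),\qquad\mathcal E_1:=\sum_{s=1}^S\delta_sk_s,\qquad\mathcal E_2:=\sum_{s=1}^S\delta_s\sqrt{k_s}.\tag{2}$$

Given an anchor $\upsilon$ and a *pilot* sample of size $m$, measure the distance between $\theta,\theta'\in\mathbb T_\upsilon$ by the maximum of $|\ell(\theta,\cdot;\upsilon)-\ell(\theta',\cdot;\upsilon)|$ over the pilot. The following objects depend only on $\upsilon$ and the pilot. Finite sets are ordered, and ties are broken in favor of the first element.

(i) Let $\mathbb V_0=\{\upsilon\}$. For $s\in[S]$, let $\mathbb V_s\subset\mathbb T_\upsilon$ be a $\delta_s$-net with at most $e^{k_s}$ points, which exists by (1).

(ii) Let $\pi_S(\theta)$ be the point of $\mathbb V_S$ closest to $\theta$. For $s=S,\dots,1$, let $\pi_{s-1}(\theta)$ be the point of $\mathbb V_{s-1}$ closest to $\pi_s(\theta)$.

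(iii) Let $\mathsf d_s(\theta,x)$ be the projection of $\ell(\pi_s(\theta),x;\upsilon)-\ell(\pi_{s-1}(\theta),x;\upsilon)$ onto $[-18\delta_s,18\delta_s]$. It depends on $\theta$ only through $\pi_s(\theta)$.

(iv) In each nonempty fiber of $\pi_S$, choose a point at which $\psi(\cdot;\upsilon)$ is within $\delta_S$ of its infimum over the fiber. These points form the finite set $\mathbb C$ of *candidates*.

The infima in (iv) are finite by A1 and A2.

### The hierarchy of batches

The algorithm has levels $j=0,\dots,J$, and each level stores one batch per scale. Level $0$ produces the iterates. Level $j$ is consulted with probability $2^{-j}$, so higher levels have been less exposed to overfitting. Whenever two consecutive levels are consulted, the lower one moves its weights so as to favor the proposal of the higher one.

> **Algorithm 1** The `CSAM2` algorithm
>
> **Require:** positive integers $T,n,m,S$ and an initial value $\theta^0$.
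>
> **Ensure:** a point $\hat\theta\in\mathbb T$.
>
> 1. Set $J=\lceil\log_2T\rceil$. For $0\le j\le J$, $s\in[S]$ and $i\in[n]$, draw $X^{j,s,i}$ and set $w^{j,s,i}_0=1$.
> 2. For $t=0,\dots,T-1$:
>
>    (a) Draw a fresh pilot of size $m$. With anchor $\theta^t$, construct $\mathbb V_{t,s}$, $\pi_{t,s}$, $\mathsf d_{t,s}$ and $\mathbb C_t$.
>
>    (b) Draw independently $H_t\in\{0,\dots,J\}$, with $\mathbb P(H_t\ge j)=2^{-j}$ for $j\le J$.
>
>    (c) For $j\le H_t$, let $\tau^j_t$ be the first minimizer over $\mathbb C_t$ of
>    $$\psi(\theta;\theta^t)+\sum_{s=1}^S\frac1n\sum_{i=1}^nw_t^{j,s,i}\,\mathsf d_{t,s}(\theta,X^{j,s,i}).\tag{3}$$
>
>    (d) For $j<H_t$ and all $s,i$, set
>    $$q_t^{j,s}:=\frac{\mathsf d_{t,s}(\tau_t^j,\cdot)-\mathsf d_{t,s}(\tau_t^{j+1},\cdot)}{36\,\delta_s},\qquad w_{t+1}^{j,s,i}:=\Pi\Big(w_t^{j,s,i}+\sqrt{k_s/n}\;q_t^{j,s}(X^{j,s,i})\Big),\tag{4}$$
>    where $\Pi$ is the projection onto $[0,2]$. The other weights are unchanged.
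>
>    (e) Set $\theta^{t+1}=\tau_t^0$.
> 3. Return $\hat\theta=\theta^t$, with $t$ uniform on $\{0,\dots,T-1\}$.

The algorithm uses $(J+1)Sn+Tm$ observations and $T$ anchors. On average, it solves at most $2T$ problems of the form (3).

## 3 Sample complexity analysis

We begin with a bound that holds for every choice of the parameters. Its proof is in Sections 5.1 to 5.3.

**Theorem 2.** *Assume A1, A2 and A3. The output of `CSAM2` satisfies*

$$\mathbb E[\Gamma(\hat\theta)]\le\frac\Delta T+13\,\delta_S+\frac{1056\,\mathcal E_1}m+(J+1)\left(\frac{162\,\mathcal E_2}{\sqrt n}+\frac{144\,T\,\mathcal E_1}n\right).$$

**Remark.** Suppose that every $\mathbb T_\upsilon$ has at most $e^k$ points. The pilot and the scales are then unnecessary. Take $S=1$, $\mathbb C=\mathbb T_\upsilon$, $\pi_1(\theta)=\theta$, $\mathsf d_1=\ell$ and $k_1=k$, and replace $36\delta_1$ by $2$ in (4). Step (3) becomes the `SAM2` step with nonnegative weights. The same proof gives the bound $\Delta/T+(J+1)(9\sqrt{k/n}+8kT/n)$.

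To discuss optimality, we specify what an algorithm may do. It knows $D$, $\Delta$, $\epsilon$, $\mathbb T$ and $\theta^0$, and it may be randomized. Given i.i.d. observations $X^1,\dots,X^N$, it makes adaptive *requests* $(i,\upsilon)\in[N]\times\mathbb T$. A request returns the whole sample majorizer: the set $\mathbb T_\upsilon$, the number $\mathsf c(X^i;\upsilon)$, and the functions $\psi(\cdot;\upsilon)$ and $\ell(\cdot,X^i;\upsilon)$.

Any anchor may be requested, any point of $\mathbb T$ may be returned, and computation is free. The number of requests must be bounded by a finite number that does not depend on the problem. This number may be an arbitrary function of $D,\Delta,\epsilon$ and $N$. The algorithm is *single-use* if it never requests the same index $i$ twice.

Let $N^\star(\epsilon)$ be the smallest $N$ for which some algorithm has $\mathbb E[\Gamma(\hat\theta)]\le\epsilon$ on all problems satisfying A1 to A3. Define $N^{\rm once}(\epsilon)$ in the same way for single-use algorithms. Set

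$$D_1(u):=\sup_{u\le\gamma\le1}\gamma D(\gamma),\qquad D_2(u):=\sup_{u\le\gamma\le1}\gamma^2D(\gamma).$$

The next theorem is the main result. It is proved in Sections 5.4 and 5.5.

**Theorem 3.** *Let $0<\epsilon\le1/32$ and $K:=\Delta\epsilon^{-2}D_1(\epsilon/1000)$. Then*

$$c\,\frac{\Delta\,D_1(32\epsilon)}{\epsilon^2}\le N^\star(\epsilon)\le C\,K\log^8K.$$

*The upper bound is attained by `CSAM2`.*

For constant $D$, the lower bound is of order $DT/\epsilon$, where $T=\Delta/\epsilon$ is the iteration bound of exact MM. The $\sqrt T$ growth available for scalar queries is thus impossible here.

**Theorem 4.** *Let $0<\epsilon\le1/32$ and $K':=\epsilon^{-2}D_2(\epsilon/1000)$. Then*

$$c\,\frac{\Delta\,D_2(32\epsilon)}{\epsilon^3}\le N^{\rm once}(\epsilon)\le C\,\frac\Delta\epsilon\,K'\log^4K'.$$

*The upper bound is attained by a uniformly chosen iterate of `SAM2`, run with a constant batch size and with minimizations accurate to $\epsilon/4$.*

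The proof is in Section 5.6. The lower bound covers adaptive batch sizes, and schemes that average past sample majorizers. Evaluating $D_1$ and $D_2$ for a power law gives the table of Section 1.

**Corollary 5.** *Let $D(\gamma)=k\gamma^{-p}$ with $k\ge2$ and $p\ge0$. For $\Delta\ge1$ and $\epsilon\le1/32$, with constants depending only on $p$,*

$$N^\star(\epsilon)=\tilde\Theta\big(k\Delta\,\epsilon^{-\max(2,p+1)}\big),\qquad N^{\rm once}(\epsilon)=\tilde\Theta\big(k\Delta\,\epsilon^{-\max(3,p+1)}\big).$$

## 4 CSAM2 examples

We apply the upper bound to three problems. The lower bounds concern the whole class defined by A1 to A3, and are not asserted for these particular problems.

If a class has a $\gamma/2$-cover of size $V$ in the uniform norm, its fat-shattering dimension at scale $\gamma$ is at most $\log_2V$. Indeed, shattering $r$ points produces $2^r$ functions at mutual distance at least $2\gamma$.

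### 4.1 Coordinate steps for quantile regression

Let $X=(W,Y)$ with $W\in[-1,1]^d$, and let $\rho_q(u)=(q-1_{u<0})u$. Consider the penalized quantile loss

$$\mathsf f(\theta,x)=\rho_q(y-\langle\theta,w\rangle)-\rho_q(y)+\lambda\|\theta\|_1$$

on $\mathbb R^d$, and assume A1-b. Take $\mathsf g=\mathsf f$ on $\mathbb T_\upsilon=\{\upsilon+ue_a:a\in[d],\,|u|\le1\}$. Let $\psi$ be the penalty, and let $\ell$ be the change of the quantile loss from $\upsilon$ to $\theta$.

Since $\ell$ is $1$-Lipschitz in $u$, A3 holds with $D(\gamma)=\log_2(4d/\gamma)$. Hence $\tilde O(\Delta\epsilon^{-2}\log(4d))$ observations give a point at which the best coordinate move gains at most $\epsilon$ in expectation. The same argument applies to any loss that is $1$-Lipschitz in each coordinate.

### 4.2 Greedy classification under the zero-one loss

Let $\mathbb T$ consist of the finite decision lists of half-spaces in $\mathbb R^d$, with binary labels. Let $\mathbb T_\upsilon$ contain $\upsilon$ and all classifiers obtained by overwriting $\upsilon$ with a constant label on one half-space. Take $\mathsf g=\ell$ equal to the zero-one loss.

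Here $\Delta=1$, and Sauer's lemma gives $D\equiv Cd$. Thus `CSAM2` needs $\tilde O(d/\epsilon^2)$ observations, although its output can contain order $1/\epsilon$ half-spaces. The bounds given by fresh batches, and by uniform convergence over lists of that length, are both $\tilde O(d/\epsilon^3)$.

### 4.3 Nonparametric steps

Let $\theta$ be a bounded function on $[0,1]^d$, let $\mathsf g=\mathsf f(\theta,x)=\rho_q(y-\theta(w))-\rho_q(y)$, and assume A1-b. Let $\mathbb T_\upsilon$ be the unit Hölder ball of order $\alpha$ centered at $\upsilon$, and let $\ell$ again be the change of the loss.

The classical entropy bound for Hölder balls gives $D(\gamma)=C_{d,\alpha}\gamma^{-d/\alpha}$. For fixed $d$ and $\alpha$, the sample size is $\tilde O(\Delta\epsilon^{-\max(2,1+d/\alpha)})$. This improves on the guarantee for `SAM2` whenever $\alpha>d/2$.

## 5 Proofs and technical results

### 5.1 Accuracy of the decomposition

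Fix an anchor $\upsilon$, and omit it from the notation except in $\pi_0(\theta)=\upsilon$. Define

$$\mathsf r(\theta,x):=\ell(\theta,x)-\ell(\upsilon,x)-\sum_{s=1}^S\mathsf d_s(\theta,x),\qquad\beta:=\sup_{\theta\in\mathbb T_\upsilon}P|\mathsf r(\theta,\cdot)|.$$

**Lemma 6.** *The expectation of $\beta$ over the pilot is at most $6\delta_S+528\,\mathcal E_1/m$.*

*Proof.* For $s\in[S]$, let $Z_s$ be the supremum of $P(|h-h'|>6\delta_s)$ over the pairs $h,h'\in\mathcal F_\upsilon$ such that $|h-h'|\le2\delta_s$ on the pilot. We claim that

$$\mathbb P(Z_s>u)\le2e^{2k_s}2^{-mu/2},\qquad u\ge8/m.\tag{5}$$

On $\{Z_s>u\}$, choose a pair that witnesses this event, and draw a second independent sample of size $m$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $mu/2$ of its points satisfy $|h-h'|>6\delta_s$.

Replace $h,h'$ by their approximations in a $\delta_s$-net on the $2m$ points. By (1), there are at most $e^{2k_s}$ pairs of approximations. The resulting pair differs by at most $4\delta_s$ on the pilot, and by more than $4\delta_s$ at $mu/2$ or more points of the second sample. Now exchange the $i$-th points of the two samples with probability $1/2$, independently over $i$. This preserves their joint law. For a fixed pair, the configuration just described has probability at most $2^{-mu/2}$ under the exchanges. This proves (5).

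Since $k_s\ge1$, the right side of (5) is less than one at $u=8k_s/m$. Integration gives

$$\mathbb E[Z_s]\le\frac{8k_s}m+\frac2{m\log2}\le\frac{11k_s}m.$$

Fix $\theta$. Its pilot distance to $\pi_s(\theta)$ is at most $\sum_{r=s}^S\delta_r\le2\delta_s$. Therefore the set

$$B_s:=\{x:|\ell(\theta,x)-\ell(\pi_s(\theta),x)|>6\delta_s\}$$

has probability at most $Z_s$. The set $B_0$ is empty. Outside $B_{s-1}\cup B_s$, the projection in the definition of $\mathsf d_s$ has no effect.

If $x$ belongs to no $B_s$, the sum defining $\mathsf r$ telescopes, and $|\mathsf r(\theta,x)|\le6\delta_S$. If $s$ is the first index with $x\in B_s$, the first $s-1$ terms telescope, and

$$|\mathsf r(\theta,x)|\le6\delta_{s-1}+\sum_{r\ge s}18\delta_r\le48\delta_s.$$

Hence $\beta\le6\delta_S+48\sum_s\delta_sZ_s$, and the lemma follows. □

### 5.2 Calibration of one batch

For the analysis, define $\tau_t^j$ by (3) for all $j\le J$, including those with $j>H_t$. Put

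$$\widetilde{\mathsf G}_t(\theta):=\psi(\theta;\theta^t)+\sum_{s=1}^SP\,\mathsf d_{t,s}(\theta,\cdot),$$

and let $\tau_t^{J+1}$ be the first minimizer of $\widetilde{\mathsf G}_t$ over $\mathbb C_t$. Define $q_t^{j,s}$ by (4) for all $j\le J$, so that $|q_t^{j,s}|\le1$. All these objects are determined before $H_t$ is drawn, and are independent of $H_t$. Set

$$A_j:=\{t:H_t\ge j\},\qquad I_j:=A_{j+1}\ \ (j<J),\qquad I_J:=A_J,\qquad p_j:=\mathbb P(t\in I_j).$$

Fix $j$ and $s$. Write $q_t,w_t^i,X^i$ for $q_t^{j,s},w_t^{j,s,i},X^{j,s,i}$, and let $P_n$ be the empirical measure of this batch. Let $\mathcal G$ be the $\sigma$-field generated by all the pilots, all the $H_t$ and all the other batches. The batch $(j,s)$ is independent of $\mathcal G$.

**Lemma 7.** *The function $Q:=\sum_{t\in I_j}q_t$ belongs to a $\mathcal G$-measurable family $\mathcal Q$ of at most $\exp(k_s|A_j|)$ functions, each bounded in absolute value by $|I_j|$.*

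*Proof.* Apart from the updates of its own weights, the batch $(j,s)$ is read only to compute $\tau_t^j$ for $t\in A_j$. Suppose that, at such a time, we are told the position of $\pi_{t,s}(\tau_t^j)$ in $\mathbb V_{t,s}$. The $s$-th term of (3) is constant on

$$\{\theta\in\mathbb C_t:\pi_{t,s}(\theta)=\pi_{t,s}(\tau_t^j)\}.$$

So $\tau_t^j$ is the first minimizer, on this set, of (3) with its $s$-th term deleted. It can therefore be recovered without reading the batch $(j,s)$ or its weights.

By induction on $t$, the variables generating $\mathcal G$ and these $|A_j|$ positions determine all anchors, nets, computed proposals and weights of the other batches. As $P$ is fixed, they also determine $\tau_t^{J+1}$, and hence $Q$. Each position has at most $e^{k_s}$ possible values. Let $\mathcal Q$ consist of the functions produced by all sequences of positions for which this reconstruction is defined. □

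**Lemma 8.** *For all $0\le j\le J$ and $s\in[S]$,*

$$\mathbb E\Big[\sum_{t\in I_j}\Big(Pq_t-\frac1n\sum_{i=1}^nw_t^iq_t(X^i)\Big)\Big]\le p_jT\Big(\frac92\sqrt{\frac{k_s}n}+\frac{4Tk_s}n\Big).$$

*Proof. First case: $j<J$.* Put $\eta=\sqrt{k_s/n}$. The weights change only at times $t\in I_j$. At such a time, for any $u\in[0,2]$,

$$(w_{t+1}^i-u)^2\le(w_t^i-u)^2-2\eta(u-w_t^i)q_t(X^i)+\eta^2.$$

Summation yields the pathwise inequality

$$\sum_{t\in I_j}w_t^iq_t(X^i)\ge uQ(X^i)-\frac{(u-1)^2}{2\eta}-\frac\eta2|I_j|.$$

Let $\lambda=\frac12\min(\eta,1/T)$ and choose $u=1+2\lambda Q(X^i)$, which lies in $[0,2]$. Since $2\lambda^2/\eta\le\lambda$, averaging over $i$ gives

$$\sum_{t\in I_j}\Big(Pq_t-\frac1n\sum_iw_t^iq_t(X^i)\Big)\le PQ-P_n(Q+\lambda Q^2)+\frac\eta2|I_j|.\tag{6}$$

The reweighting has thus produced a quadratic penalty on the cumulative function $Q$.

For $|y|\le1/2$, we have $e^{-y-y^2}\le1-y$. Every $h\in\mathcal Q$ therefore satisfies $Pe^{-\lambda h-\lambda^2h^2}\le1-\lambda Ph\le e^{-\lambda Ph}$, so that

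$$\mathbb E\Big[\exp\Big(n\lambda\big(Ph-P_n(h+\lambda h^2)\big)\Big)\,\Big|\,\mathcal G\Big]\le1.$$

Sum over $h\in\mathcal Q$, and use Jensen's inequality and Lemma 7. This gives

$$\mathbb E\big[PQ-P_n(Q+\lambda Q^2)\,\big|\,\mathcal G\big]\le\frac{k_s|A_j|}{n\lambda}\le\frac{2k_s|A_j|}n\Big(\frac1\eta+T\Big).$$

Insert this bound in (6), and use $\mathbb E|I_j|=p_jT$ and $\mathbb E|A_j|=2p_jT$.

*Second case: $j=J$.* The weights remain equal to one, so the sum to be bounded is $(P-P_n)Q$. By Lemma 7 and the maximal inequality that follows from Hoeffding's lemma,

$$\mathbb E[(P-P_n)Q\mid\mathcal G]\le|I_J|\sqrt{2k_s|I_J|/n}.$$

The variable $|I_J|$ is binomial with mean $p_JT\le1$. Hence $\mathbb E|I_J|^{3/2}\le\mathbb E|I_J|^2\le2p_JT$. We conclude since $2\sqrt2\le9/2$. □

### 5.3 Proof of Theorem 2

Set $\xi_t^j:=\widetilde{\mathsf G}_t(\tau_t^j)-\widetilde{\mathsf G}_t(\tau_t^{j+1})$. Since $\tau_t^j$ minimizes (3) and $\tau_t^{j+1}\in\mathbb C_t$,

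$$\xi_t^j\le\sum_{s=1}^S36\delta_s\Big(Pq_t^{j,s}-\frac1n\sum_iw_t^{j,s,i}q_t^{j,s}(X^{j,s,i})\Big).\tag{7}$$

The criterion (3) differs from $\widetilde{\mathsf G}_t$ by at most $54\sum_s\delta_s$, so the variables $\xi_t^j$ are bounded. Because $\xi_t^j$ is independent of $H_t$,

$$\mathbb E\sum_{t\in I_j}\xi_t^j=p_j\,\mathbb E\sum_{t<T}\xi_t^j.$$

Apply (7) and Lemma 8, divide by $p_jT$, and sum over $j=0,\dots,J$. The sum telescopes, and we obtain

$$\frac1T\sum_{t<T}\mathbb E\Big[\widetilde{\mathsf G}_t(\theta^{t+1})-\min_{\mathbb C_t}\widetilde{\mathsf G}_t\Big]\le(J+1)\Big(\frac{162\,\mathcal E_2}{\sqrt n}+\frac{144\,T\mathcal E_1}n\Big).\tag{8}$$

The functions $\mathsf d_{t,s}$ are constant in $\theta$ on each fiber of $\pi_{t,S}$. By the choice of the candidates, $\min_{\mathbb C_t}\widetilde{\mathsf G}_t\le\inf_{\mathbb T_{\theta^t}}\widetilde{\mathsf G}_t+\delta_S$.

Let $\beta_t$ be the variable $\beta$ at iteration $t$. Up to an additive constant, $\mathsf G(\cdot;\theta^t)$ and $\widetilde{\mathsf G}_t$ differ by at most $\beta_t$. Together with $\mathsf F(\theta^{t+1})\le\mathsf G(\theta^{t+1};\theta^t)$, this implies

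$$\Gamma(\theta^t)\le\mathsf F(\theta^t)-\mathsf F(\theta^{t+1})+\Big(\widetilde{\mathsf G}_t(\theta^{t+1})-\min_{\mathbb C_t}\widetilde{\mathsf G}_t\Big)+\delta_S+2\beta_t.$$

The pilot at time $t$ is independent of $\theta^t$, so Lemma 6 bounds $\mathbb E[\beta_t]$. Averaging over $t$ and using A1-b and (8) proves the theorem. □

### 5.4 Proof of the upper bound in Theorem 3

Take $T=\lceil4\Delta/\epsilon\rceil$, and let $S$ be the smallest integer with $\delta_S\le\epsilon/52$. The first two terms in Theorem 2 then sum to at most $\epsilon/2$, and $\delta_S/8>\epsilon/1000$. For a constant $C_1\ge e$, take $n=\lceil C_1K\log^6K\rceil$ and $m=\lceil n/T\rceil$.

Since $K\ge2\Delta/\epsilon^2$, both $J+1$ and $S$ are at most $C\log K$, and $\log(4m/\delta_S)\le C\log C_1\log K$. Write $\bar D=D_1(\epsilon/1000)$. For $s\in[S]$, we have $\delta_s^2D(\delta_s/8)\le\delta_sD(\delta_s/8)\le8\bar D$. Consequently,

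$$\mathcal E_1\le C\bar D\log^2C_1\log^3K,\qquad\mathcal E_2\le C\sqrt{\bar D}\,\log C_1\log^2K.$$

Using $\Delta\ge1$ and $1/m\le T/n$, the remaining terms in Theorem 2 sum to at most

$$C\epsilon\big(C_1^{-1/2}\log C_1+C_1^{-1}\log^2C_1\big).$$

This is at most $\epsilon/2$ for a large universal $C_1$. The sample size is $(J+1)Sn+Tm\le CK\log^8K$, and each observation is requested at most $T$ times. □

### 5.5 Proof of the lower bound in Theorem 3

We build a problem in which every useful step identifies some observations, and these observations are uninformative at all later anchors along the same path. The construction needs a random increasing sequence whose gaps cannot be located without seeing one of their endpoints. Let $y_{-i}$ denote the sequence $y$ with its $i$-th term removed.

**Lemma 9.** *For all $M\ge2$ and $\zeta>0$, there are an integer $B$ and a law $\nu$ on strictly increasing sequences in $[B]^M$ with the following property. If $Y\sim\nu$, $i\in[M-1]$, and $\phi$ is any real function of the terms of $Y$ other than $Y_i$ and $Y_{i+1}$, then*

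$$\mathbb P(Y_i\le\phi<Y_{i+1})\le\zeta.$$

*Proof.* Consider the following finite zero-sum game. The minimizing player chooses an increasing $y\in[B]^M$. The other player chooses $i\in[M-1]$ and $A\subset[B]^{M-1}$. The payoff is $1_A(y_{-(i+1)})-1_A(y_{-i})$. Against a mixed strategy of the second player, the payoff takes the form

$$\sum_{i=1}^{M-1}\big(\varphi_i(y_{-(i+1)})-\varphi_i(y_{-i})\big),\qquad0\le\varphi_i\le1.$$

Color each $(M-1)$-subset of $[B]$ by the values of $\lfloor M\varphi_i/\zeta\rfloor$, $i\in[M-1]$, on that subset. The number of colors is bounded in terms of $M$ and $\zeta$. By Ramsey's theorem for hypergraphs, if $B$ is large enough in terms of $M$ and $\zeta$, some $M$-subset $y$ has all its $(M-1)$-subsets of the same color. Its payoff is at most $\zeta$.

By the minimax theorem, there is a law $\nu$ such that

$$\mathbb P(Y_{-(i+1)}\in A)-\mathbb P(Y_{-i}\in A)\le\zeta\qquad\text{for all }i\text{ and }A.$$

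Take $A=\{v:v_i\le\phi(v_{-i})\}$. The left side is then $\mathbb P(Y_i\le\phi)-\mathbb P(Y_{i+1}\le\phi)$, which is the probability in the statement. □

Fix $\gamma\in[32\epsilon,1]$, and an algorithm that uses $N$ observations and at most $R$ requests. Put

$$k=\lfloor D(\gamma)\rfloor,\qquad L=\Big\lfloor\frac\Delta{2\epsilon}\Big\rfloor,\qquad M=8L,\qquad\mu=\frac{32\epsilon}\gamma.$$

Take $B$ and $\nu$ from Lemma 9, with

$$\zeta^{-1}=8\,(M+1)^{kLR}\,L\,(R+1)\,kM.\tag{9}$$

**Step 1: the problem.** The law $P$ puts mass $\mu/(kM)$ on each point $(a,i)\in[k]\times[M]$, and the remaining mass on one extra point. We call $a$ the *group* of $(a,i)$.

The set $\mathbb T$ is the tree of words of length at most $L$ over the alphabet $[B]^k$, and $\theta^0$ is its root. The children of $u$ are written $uz$, with $z\in[B]^k$. The set $\mathbb T_u$ consists of $u$, its parent and its children, when these exist.

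To each node $u$, attach an array $y_u=(y_{u,a,i})$ with $k$ rows. All rows of all arrays are drawn independently from $\nu$. For an edge from $u$ to $uz$, define the *ranks*

$$r_a:=\#\{i:y_{u,a,i}\le z_a\}\in\{0,\dots,M\},\qquad a\in[k].$$

Group $a$ is *inner* for this edge if $1\le r_a\le M-1$. Define *masked* sets by $\mathcal K(\theta^0)=\emptyset$ and

$$\mathcal K(uz):=\mathcal K(u)\cup\{(a,r_a),(a,r_a+1):a\text{ is inner}\}.$$

We now define $\mathsf F$, the majorizers and the *regular* nodes by recursion on the depth. The root is regular, and $\mathsf F(\theta^0)=0$. At a node $u$, set $\mathsf c(\cdot;u)=\mathsf F(u)$ and proceed as follows.

- Set $\psi(u;u)=0$, and $\psi(u^-;u)=\mathsf F(u^-)-\mathsf F(u)$ for the parent $u^-$.
- For a child, set $\psi(uz;u)=-2\epsilon$ if $u$ is regular, and $\psi(uz;u)=2\epsilon$ otherwise.
- Set $\ell(uz,(a,i);u)=\gamma$ if $u$ is regular, $(a,i)\notin\mathcal K(u)$ and $1\{y_{u,a,i}\le z_a\}\ne1\{i\le M/2\}$. In all other cases, $\ell(\cdot,\cdot;u)=0$.
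- Set $\mathsf F(uz)=\mathsf G(uz;u)$. The child $uz$ is regular if and only if $u$ is regular and $\mathsf F(uz)<\mathsf F(u)+2\epsilon$.

**Step 2: the assumptions.** We have $\mathsf G(\cdot;u)=\mathsf F$ on $\mathbb T_u$, and $\mathsf F\ge-2\epsilon L\ge-\Delta$. Thus A1 and A2 hold.

A set shattered by $\mathcal F_u$ contains neither the extra point nor a masked point. It cannot contain both $(a,i)$ and $(a,i')$ with $i<i'$, because $y_{u,a,i'}\le z_a<y_{u,a,i}$ is impossible. The fat-shattering dimension is therefore at most $k\le D(\gamma)$ at every scale, and it is zero at scales above $\gamma$. Since $D$ is nonincreasing, A3 holds.

**Step 3: the points with a small gap.** A node that is not regular has a value at least $2\epsilon$ above that of its parent. At a regular node $u$ of depth less than $L$, the child with $z_a=y_{u,a,M/2}$ for all $a$ has value $\mathsf F(u)-2\epsilon$. Hence $\Gamma\ge2\epsilon$ everywhere, except possibly at regular leaves.

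Consider an edge leading to a regular node, and let $V$ be the number of points at which its loss $\ell$ equals $\gamma$. The change of $\mathsf F$ along the edge is $-2\epsilon+32\epsilon V/(kM)$, so $V<kM/8$. Each group has at most $2L$ masked points. A group that is not inner thus contributes at least $M/2-2L=M/4$ to $V$. It follows that *every edge on the path to a regular leaf has more than $k/2$ inner groups*.

**Step 4: inner groups consume observations.** Fix the observations and the internal randomness of the algorithm. Both are independent of the arrays. Let $\mathcal S\subset[k]\times[M]$ be the set of observed points. Call an edge from $u$ *lucky* if, for some inner group $a$, neither $(a,r_a)$ nor $(a,r_a+1)$ belongs to $\mathcal S\setminus\mathcal K(u)$. We show that

$$\mathbb P(\text{the path to }\hat\theta\text{ contains a lucky edge})\le1/8.\tag{10}$$

The list of ranks along the path to a node $w$ determines $\mathcal K(w)$, the regularity of $w$, and the values of $\mathsf F$ at $w$ and at its parent. The answer to a request at $w$ is therefore determined by this list and by at most one entry of $y_w$. That entry is needed only if the requested observation is an unmasked point $(a,i)$, and it is then $y_{w,a,i}$.

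Fix a sequence $\rho$ of $R$ lists in $\{0,\dots,M\}^{kL}$. Define a *simulated run* in which the $e$-th request is answered by the rule above, with the true ranks replaced by the initial segment of $\rho_e$ of the appropriate length. A simulated run depends on the arrays only through the entries that it reads at requested nodes.

For at least one $\rho$, the lists used are the true ones. The simulated run then coincides with the true run, and at each node $u$ it reads only entries indexed by $\mathcal S\setminus\mathcal K(u)$. So the event in (10) implies that, for some $\rho$, some depth $h<L$ and some $(a,i)\in[k]\times[M-1]$, the following event occurs:

> The simulated output has a prefix $uz$, with $u$ of depth $h$; the simulated run reads neither $y_{u,a,i}$ nor $y_{u,a,i+1}$; and $y_{u,a,i}\le z_a<y_{u,a,i+1}$.

Fix $\rho,h,a,i$. List the distinct requested nodes in order of appearance, followed by $u$ if it exists and is new. Each node in this list is determined by the arrays of the preceding ones. Hence their arrays $Y^1,\dots,Y^{R+1}$, completed by independent copies if necessary, are i.i.d. with independent rows of law $\nu$. The simulated run is a function of these arrays.

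For $e\in[R+1]$, define $\phi_e$ by performing the simulated run. Set $\phi_e=0$ if the run attempts to read $Y^e_{a,i}$ or $Y^e_{a,i+1}$, or if its output has depth at most $h$. Otherwise, set $\phi_e=z_a$. Then $\phi_e$ does not depend on these two entries. Conditioning on all the other rows and applying Lemma 9, we get

$$\mathbb P(Y^e_{a,i}\le\phi_e<Y^e_{a,i+1})\le\zeta.$$

The event set off above implies one of these $R+1$ events, namely the one for which $e$ is the position of $u$ in the list. A union bound over $\rho,h,a,i,e$, together with (9), proves (10).

**Step 5: conclusion.** Suppose that $\hat\theta$ is a regular leaf and that its path has no lucky edge. Every inner group of every edge on this path masks an element of $\mathcal S$ that was not masked before. By Step 3, $|\mathcal S|>kL/2$.

If $N\le kL/(16\mu)$, then $\mathbb E|\mathcal S|\le N\mu\le kL/16$, and Markov's inequality gives $\mathbb P(|\mathcal S|>kL/2)\le1/8$. With (10), the output is a regular leaf with probability at most $1/4$. Therefore $\mathbb E[\Gamma(\hat\theta)]\ge3\epsilon/2$ on average over the arrays, and hence for some fixed choice of them. It follows that

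$$N^\star(\epsilon)>\frac{kL}{16\mu}=\frac{kL\gamma}{512\,\epsilon}\ge\frac{\Delta\,\gamma D(\gamma)}{4096\,\epsilon^2}.$$

Taking the supremum over $\gamma\in[32\epsilon,1]$ completes the proof. □

### 5.6 Proof of Theorem 4

**Upper bound.** Condition on the anchor, and let $\theta^+$ minimize the sample majorizer on a fresh batch of size $n$, up to $\epsilon/4$. Comparison with an arbitrary fixed point of $\mathbb T_\upsilon$, followed by symmetrization, gives

$$\mathbb E[\mathsf G(\theta^+)-\inf\mathsf G]\le\frac\epsilon4+2\,\mathbb E\sup_\theta\frac1n\sum_{i=1}^n\sigma_i\,\ell(\theta,X^i),$$

where the $\sigma_i$ are independent random signs.

Construct the maps $\pi_s$ on this same batch, with $m=n$ in (2). On the batch, the increments $\ell(\pi_s(\theta),\cdot)-\ell(\pi_{s-1}(\theta),\cdot)$ are bounded by $2\delta_s$, and there are at most $e^{k_s}$ of them. The maximal inequality bounds the last term above by $2\delta_S+4\sqrt2\,\mathcal E_2/\sqrt n$. Telescoping as in Section 5.3, a uniformly chosen iterate satisfies

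$$\mathbb E[\Gamma(\hat\theta)]\le\frac\Delta T+\frac\epsilon4+2\delta_S+\frac{4\sqrt2\,\mathcal E_2}{\sqrt n}.$$

Choose $T$ and $S$ as in Section 5.4. Then $\mathcal E_2\le CS\sqrt{D_2(\epsilon/1000)}\,\log(4n/\delta_S)$. A batch size $n=\lceil C_1K'\log^4K'\rceil$, with a large universal $C_1$, makes the bound at most $\epsilon$. The sample size is $Tn$.

**Lower bound.** Fix $\gamma\in[32\epsilon,1]$, and let $k\ge2$ and $L\ge16$ be as in Section 5.5. Let $\mathbb T$ be the tree of depth $L$ in which each internal node has $M=2^k-2$ children, and let $\theta^0$ be its root. Choose a leaf $u^\star$ uniformly, and set $\mathsf F(u)=2\epsilon\operatorname{dist}(u,u^\star)$. Let $\mathbb T_u$ consist of $u$ and its neighbors. Put $b=2\epsilon/\gamma\le1/16$.

An observation consists of the following independent variables:

- for each node $u$, a variable $Z_u\sim\mathcal N(\mathsf F(u),4\Delta^2/b^2)$;
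- for each ordered pair of neighbors $(u,w)$, a variable $Y_{uw}\in\{\pm\gamma\}$ with mean $\mathsf F(w)-\mathsf F(u)$.

Set $\mathsf c(X;u)=Z_u$, $\psi=0$, $\ell(u,X;u)=0$ and $\ell(w,X;u)=Y_{uw}$. Each class $\mathcal F_u$ has at most $2^k$ functions, all with values in $[-\gamma,\gamma]$. So A1 to A3 hold. Moreover, $\Gamma(u)=2\epsilon$ for every $u\ne u^\star$.

Compare the answer to a request at $u$ with a reference answer in which $Z_u$ is centered and every $Y_{uw}$ has mean $+2\epsilon$. At most one neighbor of $u$ is closer to $u^\star$, and $0\le\mathsf F\le2\Delta$. The Kullback–Leibler divergence from the true law of the answer to the reference law is therefore at most

$$b\log\frac{1+b}{1-b}+\frac{b^2}2\le3b^2.$$

For a single-use algorithm, each request involves a fresh observation. The reference law does not depend on $u^\star$. By the chain rule, the mutual information between $u^\star$ and the transcript is thus at most $3Nb^2$.

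If $\mathbb E[\Gamma(\hat\theta)]\le\epsilon$ for all $u^\star$, then $\mathbb P(\hat\theta=u^\star)\ge1/2$. Fano's inequality gives $3Nb^2+\log2\ge\frac12L\log M$. Since $\log M\ge\frac k2\log2$ and $L\ge16$,

$$N\ge\frac{L\log M}{12\,b^2}\ge c\,\frac{\Delta\,\gamma^2D(\gamma)}{\epsilon^3}.$$

Taking the supremum over $\gamma$ completes the proof. □

## 6 Conclusion

For majorizers whose data-dependent part is bounded, the sample size needed to reach an approximate fixed point is governed by the complexity of one majorizer at a time. The relevant quantity is $\sup_\gamma\gamma D(\gamma)$ when observations may be reused, and $\epsilon^{-1}\sup_\gamma\gamma^2D(\gamma)$ when they may not. For power-law profiles, `SAM2` is minimax optimal up to logarithms if and only if $p\ge2$. For $p\le1$ and fixed $\Delta$, an entire run of `CSAM2` needs, up to logarithms, only as much data as one batch in the guarantee for `SAM2`.

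Several limitations remain. The nets used by `CSAM2` can be expensive to construct, and we have not optimized the logarithmic factors. The lower bound of Theorem 3 uses a parameter set of Ramsey size, and does not cover algorithms whose number of requests grows with that set. Finally, A2 requires boundedness, whereas the asymptotic theory of Fort et al. (2024) uses moment and continuity conditions. We leave open the minimax rates under moment conditions alone.

## References

Alon, N., Bassily, R., & Moran, S. (2019a). Limits of private learning with access to public data. In *Advances in Neural Information Processing Systems*.

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 615–631.

Alon, N., Livni, R., Malliaris, M., & Moran, S. (2019b). Private PAC learning implies finite Littlestone dimension. In *ACM Symposium on Theory of Computing*.

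Anthony, M. & Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Balakrishnan, S., Wainwright, M. J., & Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45, 77–120.

Bärmann, A., Pokutta, S., & Schneider, O. (2017). Emulating the expert: Inverse optimization through online learning. In *International Conference on Machine Learning*.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., & Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In *ACM Symposium on Theory of Computing*.

Bun, M., Nissim, K., Stemmer, U., & Vadhan, S. (2015). Differentially private release and learning of threshold functions. In *IEEE Symposium on Foundations of Computer Science*.

Cappé, O. & Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, 71, 593–613.

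Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2152–2162.

da Cunha, A., Høgsgaard, M. M., & Paudice, A. (2026). Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 290–330.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *ACM Symposium on Theory of Computing*.

Fort, G., Forbes, F., & Nguyen, H. D. (2024). Sequential sample average majorization–minimization. Preprint, June 10, 2024.

Ghai, U. & Singh, K. (2024). Sample-efficient agnostic boosting. In *Advances in Neural Information Processing Systems*.

Gravin, N., Sun, E., & Tang, Z. G. (2023). Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. In *IEEE Symposium on Foundations of Computer Science*.

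Greiner, R. (1996). PALO: A probabilistic hill-climbing algorithm. *Artificial Intelligence*, 84, 177–208.

Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D. P., Yu, H., & Zhou, S. (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

Hardt, M. (2017). Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.

Hardt, M. & Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In *IEEE Symposium on Foundations of Computer Science*.

Hardt, M. & Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. In *IEEE Symposium on Foundations of Computer Science*.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer.

Lange, K. (2016). *MM Optimization Algorithms*. SIAM.

Lyu, X. & Talwar, K. (2024). Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

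Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. In *Advances in Neural Information Processing Systems*.

Razaviyayn, M., Sanjabi, M., & Luo, Z.-Q. (2016). A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks. *Mathematical Programming*, 157, 515–545.

Shivaswamy, P. & Joachims, T. (2012). Online structured prediction via coactive learning. In *International Conference on Machine Learning*.

Steinke, T. & Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. In *Conference on Learning Theory*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
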